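\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\GST}{\mathrm{GST}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{theorem}[lemma]{\sc Theorem}

\title[The Generalized Symmetric Tequila Problem]{The Generalized Symmetric
Tequila Problem: A Short Proof of Connectedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of results of Molitor and of Steel and Taylor
on symmetric $n$-player games. The $n$ causes in such a game are independent
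fair coin tosses. Given the causes, the $n$ effects occur independently, each
with probability $x_k$, where $k$ counts the causes that agree with its own.
The space $\GST_n$ consists of the $\bx\in[0,1]^n$ for which the effects are
pairwise independent and every cause influences every effect. We prove that
$\GST_n$ has two connected components for $n=3,4$ and is connected for all
$n\geq5$. The proof rests on two identities for the covariance of two effects,
valid for every $n\geq 3$, and requires no eigenvalue computations.
\end{abstract}

\maketitle

\section{Introduction}
We consider the $n$-player version, due to Steel and Taylor \cite{taylor}, of a
drinking game of Sober and Steel \cite{sober}. Let $n\geq3$, let the causes
$C_1,\dots,C_n$ be independent fair coin tosses, and put
$N_i=|\{j: C_j=C_i\}|$. A vector $\bx\in[0,1]^n$ specifies a game: given the
causes, the effects $E_1,\dots,E_n$ are independent, and $E_i$ occurs with
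probability $x_{N_i}$. We write $\bx\in\Ind_n$ if any two effects are
independent conditional on any single cause. We write $\bx\in\Inf_n$ if, for
all $i$ and $j$, the other causes can be fixed so that switching $C_j$ changes
the probability of $E_i$. The object of study is
\[
\GST_n=\Ind_n\cap\Inf_n .
\]

Steel and Taylor \cite{taylor} proved that $\GST_3$ has two components, that
$\GST_4$ is disconnected, and that $\GST_n$ is connected when $n\geq8$. Molitor
\cite{molitor} settled the remaining cases: $\GST_4$ has exactly two
components, and $\GST_5$, $\GST_6$ and $\GST_7$ are connected. Her proof builds
on the spectral analysis in \cite{taylor}. It treats the four values of $n$
separately, with numerically computed vectors for $n=5$ and $n=7$. We obtain
all of these results from one argument.

\begin{theorem}\label{main}
The space $\GST_n$ has exactly two connected components for $n=3,4$, and is
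path-connected for every $n\geq5$.
\end{theorem}

The framework comes from these two papers. The description of $\Ind_n$ by a
quadratic form, its invariance under shifting and scaling, and the use of
products of spheres are from \cite{taylor}. That paper also writes the form as
a rank one form minus a sparse form, and pairs the indices $k$ and $n-k$ to
find the rank \cite[Remark 5.2, Lemma 5.3]{taylor}. The plan of first finding
$\Ind_n\cap\Inf_n^c$ and then moving in one sphere at a time is from
\cite{molitor}.

We simplify three steps. Lemma~\ref{signature} reads off the whole signature
from $2\times2$ blocks, in place of the perturbation and $LDL^T$ argument that
bounds it in \cite[Theorem 5.6]{taylor}. Lemma~\ref{product} replaces the
rescaling of paths into $[0,1]^n$ by an explicit homeomorphism.
Lemma~\ref{variance} replaces the four computations of $\Ind_n\cap\Inf_n^c$ in
\cite{molitor} by the observation that, when influence fails, the form is a
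variance. No result of either paper is assumed. Our comparisons are with the
arXiv versions; we recall a later joint article \cite{joint}, but have not been
able to consult it.

\section{Background Information}
We begin by rederiving the descriptions of $\Inf_n$ and $\Ind_n$ in
\cite[Propositions 3.1 and 3.2]{taylor}. Let $\one=(1,\dots,1)$ and
\[
L=\{\bx\in\RR^n : x_k=x_{n+1-k}\text{ for all }k\}.
\]
Switching $C_i$ changes $N_i$ from $k$ to $n+1-k$, so $C_i$ influences $E_i$
exactly when $\bx\notin L$. In that case $\bx$ is not constant, so
$x_k\neq x_{k+1}$ for some $k$. Switching any other cause can move $N_i$ from
$k$ to $k+1$, so the other causes influence $E_i$ too. Hence
$\Inf_n=[0,1]^n-L$.

Switching all the causes at once preserves every $N_i$, so conditioning on one
cause does not alter the joint distribution of the effects. For $\bx\in\RR^n$
define
\[
\mu(\bx)=\EE[x_{N_1}],\qquad M(\bx)=\EE[x_{N_1}x_{N_2}],\qquad
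Q(\bx)=M(\bx)-\mu(\bx)^2 .
\]
In a game, $\PP(E_i)=\mu(\bx)$ and $\PP(E_i\wedge E_j)=M(\bx)$ for $i\neq j$.
Therefore
\[
\GST_n=\{\bx\in[0,1]^n : Q(\bx)=0\}-L .
\]
(The form $\Psi$ of \cite{molitor} is $-Q$.) Since
$Q(\bx)=\Cov(x_{N_1},x_{N_2})$, we have
\begin{equation}\label{shift}
Q(a\bx+c\one)=a^2Q(\bx)\qquad(a,c\in\RR).
\end{equation}

Let $K$ be the number of $j\geq3$ with $C_j=C_1$. Then
$\PP(K=k)=b_k/2^{n-2}$, where $b_k=\binom{n-2}{k}$ and $b_{-1}=0$.
Independently of $K$, the causes $C_1$ and $C_2$ agree with probability
$\frac12$. The pair $(N_1,N_2)$ is $(K+2,K+2)$ if they agree and
$(K+1,n-1-K)$ if they do not. Thus
\begin{equation}\label{moments}
\mu(\bx)=\tfrac12\,\EE[x_{K+1}+x_{K+2}],\qquad
M(\bx)=\tfrac12\,\EE[x_{K+2}^2+x_{K+1}x_{n-1-K}].
\end{equation}

Put $p=\lfloor n/2\rfloor$ and $q=\lfloor (n-1)/2\rfloor$, so that $p+q=n-1$,
and let $W=\ker\mu$. As $\mu(\one)=1$, we have $\RR^n=W\oplus\RR\one$.

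\begin{lemma}\label{signature}
There are linear coordinates $(\bu,\bv)\in\RR^p\times\RR^q$ on $W$ in which
$Q=|\bu|^2-|\bv|^2$.
\end{lemma}

\begin{proof}
In \eqref{moments}, collect the terms in $x_k$ and $x_{n-k}$, using
$b_j=b_{n-2-j}$. This gives
\[
2^{n-1}M(\bx)=x_n^2+\sum_{k=1}^{q}
\bigl(b_{k-2}\,x_k^2+2b_{k-1}\,x_kx_{n-k}+b_k\,x_{n-k}^2\bigr)
\]
for odd $n$. For even $n$ there is one further term,
$(b_{p-2}+b_{p-1})x_p^2$. The $q$ binary forms involve disjoint pairs of
variables, and each has determinant $b_{k-2}b_k-b_{k-1}^2<0$. Indeed, this is
clear for $k=1$, and for $k\geq2$ it holds because $b_k/b_{k-1}=(n-1-k)/k$ is
strictly decreasing in $k$. Each binary form therefore contributes one positive
and one negative square, and each remaining variable contributes a positive
square. So $M$ has $p+1$ positive and $q$ negative squares.

By \eqref{shift}, $M(\bw+c\one)=Q(\bw)+c^2$ for $\bw\in W$. By Sylvester's law
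of inertia, the restriction of $Q$ to $W$ has $p$ positive and $q$ negative
squares.
\end{proof}

Fix such coordinates, and define
\[
\Sigma=\{\bw\in W:|\bu|=|\bv|=1\}=S^{p-1}\times S^{q-1},\qquad
\Delta=\{(\alpha,\beta):0\leq\alpha<\beta\leq1\}.
\]

\begin{lemma}\label{product}
The space $\GST_n$ is homeomorphic to $\Delta\times(\Sigma-L)$.
\end{lemma}

\begin{proof}
By \eqref{shift} and Lemma~\ref{signature}, $\bx\in\RR^n$ is a nonconstant zero
of $Q$ exactly when its component in $W$ has $|\bu|=|\bv|>0$, that is, when
\[
\bx=a\bw+c\one\quad\text{with } a>0,\ \bw\in\Sigma,\ c\in\RR .
\]
Here $a$, $\bw$ and $c$ are unique and depend continuously on $\bx$. Since $L$
is a subspace containing $\one$, we have $\bx\notin L$ if and only if
$\bw\notin L$.

Let $\alpha<\beta$ be the smallest and largest entries of $\bx$. Then
$\bx\in[0,1]^n$ if and only if $(\alpha,\beta)\in\Delta$. Every $\bw\in\Sigma$
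is nonconstant, so $\bw$ and any pair $\alpha<\beta$ determine $a>0$ and $c$ by
the continuous formulas
\[
a=\frac{\beta-\alpha}{\max_k w_k-\min_k w_k},\qquad c=\alpha-a\min_k w_k .
\]
Hence $\bx\mapsto((\alpha,\beta),\bw)$ is the required homeomorphism.
\end{proof}

Since $\Delta$ is convex, it remains to count the components of $\Sigma-L$.

\section{The space $\Ind_n\cap\Inf_n^c$}
The next lemma identifies the points that must be removed from $\Sigma$.

\begin{lemma}\label{variance}
For $\bx\in L$,
\begin{equation}\label{var}
Q(\bx)=\Var\left(\frac{x_{K+1}+x_{K+2}}{2}\right).
\end{equation}
Consequently $\Sigma\cap L$ is empty if $n$ is even, and consists of two
opposite points $\pm(\bu_0,\bv_0)$ if $n$ is odd.
\end{lemma}

\begin{proof}
Write $A=x_{K+1}$ and $B=x_{K+2}$. Since $\bx\in L$, we have $B=x_{n-1-K}$.
Since $n-2-K$ has the same distribution as $K$, it follows that $B$ has the
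same distribution as $A$. Now \eqref{moments} gives
\[
M(\bx)=\tfrac12\,\EE[B^2+AB]=\EE\Bigl[\Bigl(\frac{A+B}{2}\Bigr)^2\Bigr],
\qquad \mu(\bx)=\EE\Bigl[\frac{A+B}{2}\Bigr],
\]
which proves \eqref{var}.

The variable $K$ takes each of the values $0,\dots,n-2$ with positive
probability. So the variance vanishes exactly when all the sums $x_k+x_{k+1}$
are equal, that is, when $\bx=(s,t,s,t,\dots)$ for some $s,t\in\RR$.

For even $n$, such a vector lies in $L$ only if $s=t$, and $\Sigma$ contains no
constant vector. For odd $n$, all such vectors lie in $L$. They form a plane
containing $\one$, and this plane meets $W$ in a line. On that line
$|\bu|=|\bv|$, so it meets $\Sigma$ in two opposite points.
\end{proof}

\section{$\GST_3$ and $\GST_4$}
For $n=3$ we have $p=q=1$, so $\Sigma=S^0\times S^0$ has four points, and
$\Sigma-L$ has two by Lemma~\ref{variance}. For $n=4$ we have $p=2$ and $q=1$,
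so $\Sigma-L=S^1\times S^0$ is a pair of disjoint circles. By
Lemma~\ref{product}, $\GST_3$ and $\GST_4$ each have exactly two connected
components.

\section{The connectedness of $\GST_n$ for $n\geq5$}
Now $p,q\geq2$, so $S^{p-1}$ and $S^{q-1}$ are path-connected, and they remain
so when one point is deleted. If $n$ is even, then
$\Sigma-L=S^{p-1}\times S^{q-1}$ is path-connected.

If $n$ is odd, choose a unit vector $\bv_1\neq\pm\bv_0$. The sphere
$S^{p-1}\times\{\bv_1\}$ lies in $\Sigma-L$. Given any $(\bu,\bv)\in\Sigma-L$,
the sphere $\{\bu\}\times S^{q-1}$ contains at most one of the two deleted
points, because $\bu_0\neq-\bu_0$. So a path in $\Sigma-L$ joins $(\bu,\bv)$ to
$(\bu,\bv_1)\in S^{p-1}\times\{\bv_1\}$, and again $\Sigma-L$ is
path-connected.

In both cases $\GST_n$ is path-connected by Lemma~\ref{product}. This completes
the proof of Theorem~\ref{main}. \qed

\section{Applications to the Model}
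Consider the commuting scenario of \cite{molitor}, in which $x_k$ is the chance
of arriving on time when $k$ people in all use one's own mode of transport.
Suppose the choices are independent and fair, and that arrivals are independent
given the choices. With five or more commuters, any two games having both
independence and influence can be deformed into each other without losing
either property.

With four commuters there are two kinds of game, and they are easy to tell
apart. Expanding both sides shows that, for $n=4$,
\begin{align*}
64\,Q(\bx)={}&(x_1-3x_2-x_3+3x_4)^2+(x_1-3x_2+3x_3-x_4)^2\\
&-3(x_1-x_2-x_3+x_4)^2 .
\end{align*}
Since $Q$ has rank three on $W$, these three linear forms, suitably scaled,
serve as the coordinates in Lemma~\ref{signature}. All three vanish at $\one$.
The two components of $\GST_4$ are therefore distinguished by whether
$x_1+x_4$ is greater or less than $x_2+x_3$. In particular, exchanging success
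and failure, $\bx\mapsto\one-\bx$, exchanges the two components.

\begin{thebibliography}{9}

\bibitem{molitor}
D.~Molitor, \emph{The generalized symmetric tequila problem: influence and
independence in $N$-player games}, arXiv:1404.0038 (2014).

\bibitem{joint}
D.~Molitor, M.~Steel and A.~Taylor, \emph{The structure of symmetric $n$-player
games when influence and independence collide}, Adv. in Appl. Math. (2015).
Cited from memory.

\bibitem{sober}
E.~Sober and M.~Steel, \emph{Screening-off and causal incompleteness: a no-go
theorem}, British J. Philos. Sci. \textbf{64} (2013), 513--550.

\bibitem{taylor}
M.~Steel and A.~Taylor, \emph{The structure of symmetric $N$-player games when
influence and independence collide}, arXiv:1306.4519 (2013).

\end{thebibliography}

\end{document}
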